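\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\W}{\mathcal W}
\newcommand{\Lap}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{L\'evy processes with closed-form densities: the tail exponent and the jump activity cannot be tuned}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which L\'evy processes have a density given by one formula at all time scales. We take ``formula'' in a wide sense: the density need only satisfy an algebraic differential equation, linear or not, whose order and degree are bounded in time. This covers finite expressions in elementary, Bessel, hypergeometric and elliptic functions. Under regularity conditions met by the usual models, we prove that such a process exists with Blumenthal--Getoor index $\beta$ and tail exponent $\gamma$ if and only if both are rational and $\gamma$ is not an even integer. For power-law tails with finite variance we obtain an exact criterion: a formula exists if and only if the derivative of the characteristic exponent is an algebraic function. This identifies the closed-form members of the Student and normal generalised gamma-Pareto families with finite variance.
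\end{abstract}

\section{Introduction}

L\'evy processes are standard models for asset returns and other series with jumps \cite{CT}. To evaluate the likelihood of such a model one needs the density $f_t$ of $X_t$, at whatever spacing $t$ the data were recorded.

Two numbers describe the jumps. The \emph{tail exponent} $\gamma$ governs the large ones, through
\[
\Pr(|X_t|>x)\sim C\,t\,x^{-\gamma},\qquad x\to\infty .
\]
The \emph{Blumenthal--Getoor (BG) index} governs the small ones. If $\nu$ is the L\'evy measure, it is
\[
\beta=\inf\Big\{p>0:\int_{|x|\le1}|x|^p\,\nu(dx)<\infty\Big\}.
\]

In the familiar models with an explicit $f_t$, neither number can be adjusted. The variance gamma process has $\beta=0$, the normal inverse Gaussian process has $\beta=1$, and both have light tails. The Cauchy process has $\beta=\gamma=1$. Ayed, Lee and Caron \cite{ALC} drew attention to this gap and constructed the normal generalised gamma-Pareto (NGGP) process, in which $\beta=2\max(\sigma,0)$ and $\gamma=2\tau$ are free. They have no formula for its density, and fit it by pseudo-marginal Markov chain Monte Carlo. One may hope that a better choice of L\'evy measure would give the same flexibility together with a formula.

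We show that no such choice exists. Under the conditions of Section~\ref{sec:def}, our results are as follows.
\begin{itemize}
\item Closed-form densities force $\beta$ and $\gamma$ to be rational, and exclude $\gamma=2,4,6,\dots$. Formulas of a given size reach only a discrete set of values.
\item Every remaining pair $(\beta,\gamma)$ is attained by a symmetric self-decomposable process.
\item With power-law tails and finite variance, a closed form exists exactly when the characteristic exponent has an algebraic derivative. Nonlinear operations then add nothing: if there is any formula, the density solves a linear differential equation.
\item The Student process with at least two degrees of freedom is closed-form exactly when their number is an odd integer. The NGGP process with $\sigma\ge0$ and $\tau\ge1$ is closed-form exactly when $\sigma$ is rational and positive and $\tau-\sigma$ is an integer.
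\end{itemize}

Most earlier work is constructive. Stable densities of rational index satisfy linear differential equations and have hypergeometric expressions \cite{Zol,PG}. Student processes with an odd number of degrees of freedom are treated in \cite{CP,BV}. Burridge et al.\ \cite{BKKK} build further explicit subordinators from Kendall's identity. On the negative side, Podg\'orski and Wallin \cite{PW} determine the subclasses of generalised hyperbolic laws that are closed under convolution, and Rocha et al.\ \cite{Roc} argue from analytic continuation that stable densities are in general not elementary. These results concern single families. We know of no earlier obstruction that applies to general L\'evy measures and allows nonlinear expressions in special functions.

Two tools are borrowed. Lemma~\ref{lem:delta} is an elementary case of \'Ecalle's alien derivation \cite{Eca,MS}. Conjugating it by the formal monodromy is a standard step in differential Galois theory \cite{vPS}. In the linear setting, the theorem of Harris and Sibuya \cite{HS} is a precedent for forcing a logarithmic derivative to be algebraic. What is new here is the use of time. A formula valid for all $t$ also holds for the large-time expansion of the tail, and the divergence of that expansion encodes the Legendre transform of the characteristic exponent.

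Section~\ref{sec:main} gives the definitions, the theorems and the tools. Section~\ref{sec:stable} treats the jump activity and tail exponents below two, and Section~\ref{sec:tail} the remaining tail exponents. Section~\ref{sec:models} contains the construction and the applications.

\paragraph{Notations.}
A \emph{power-log series} in $s$ is a formal sum $\sum_a s^ap_a(\log s)$, where the $p_a$ are complex polynomials and only finitely many of the real exponents $a$ lie below any bound. A bar conjugates the coefficients. We write $\mathcal R$ for the integral domain of power-log series in the reciprocal of a large variable, which will be $x$, $y$ or $u$. The termwise Laplace transform is
\[
\Lap[s^a\log^m s](x)=\partial_a^m\big(\Gamma(a+1)x^{-a-1}\big),\qquad a>-1 .
\]
In any variable, $\iota$ is the automorphism $s^a\mapsto e^{i\pi a}s^a$, $\log s\mapsto\log s+i\pi$. It satisfies $\iota\partial=-\partial\iota$ and $\iota\Lap=-\Lap\iota^{-1}$.

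\section{Closed-form L\'evy processes}\label{sec:main}

\subsection{Definition}\label{sec:def}

Throughout, $X$ is a real L\'evy process with $\E e^{i\xi X_t}=e^{t\Psi(\xi)}$, and $X_t$ has a density $f_t$ for every $t>0$.

A function $f$ on $\R$ has \emph{complexity at most $N$} if, outside a finite set, it is $C^\infty$ and satisfies
\[
P\big(x,f,f',\dots,f^{(N)}\big)=0
\]
for some nonzero complex polynomial $P$ of total degree at most $N$. The process $X$ is \emph{closed-form} if there is an $N$ such that every $f_t$ has complexity at most $N$. The polynomial and the finite set may depend on $t$ in any way.

This is the classical notion of a differentially algebraic function \cite{Rub}, made uniform in time. Consider a formula in $x$ built by finitely many arithmetic operations, compositions, inversions, derivatives and indefinite integrals from elementary, Bessel, hypergeometric or elliptic functions. Its constants and parameters may be arbitrary functions of $t$. Such a formula makes $f_t$ a component of a rational first-order system whose size and degree do not depend on $t$. Eliminating the other components gives bounded complexity. Finitely many cases in $x$ are allowed, since their polynomials can be multiplied.

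\paragraph{Assumptions.}
In each condition, $c_\pm\ge0$, $c_++c_->0$, and $\ell$ is slowly varying.
\begin{itemize}
\item[(A)] \emph{Activity $\beta\in(0,2)$.} There is no Gaussian component, and $\nu(\{z:\pm z>x\})=(c_\pm+o(1))x^{-\beta}\ell(1/x)$ as $x\to0$.
\item[(B)] \emph{Tail exponent $\gamma>0$.} We have $\nu(\{z:\pm z>x\})=(c_\pm+o(1))x^{-\gamma}\ell(x)$ as $x\to\infty$, and $\re\Psi(\xi)\le-c\log\xi$ for some $c>0$ and all large $\xi$. If $\gamma\ge2$, we also require that $\ell=1$ and that (T) holds.
\item[(T)] $\Psi$ is $C^\infty$ on $(0,\infty)$, and each derivative grows at most polynomially at infinity. As $\xi\downarrow0$, it has a power-log asymptotic expansion that can be differentiated termwise.
\end{itemize}
The tail condition in (B) is equivalent to $\Pr(\pm X_t>x)=(c_\pm+o(1))\,t\,x^{-\gamma}\ell(x)$ \cite{HL}. The bound on $\re\Psi$ asks only for as many small jumps as a gamma process has, and it follows from (A).

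\subsection{Main results}

\begin{theorem}\label{thm:1}
For every $N$ there is an integer $M\ge1$ such that every closed-form L\'evy process of complexity at most $N$ has the following properties.
\begin{enumerate}
\item[(i)] Under (A), $M\beta$ is an integer.
\item[(ii)] Under (B), $M\gamma$ is an integer and $\gamma$ is not an even integer.
\end{enumerate}
Conversely, let $\beta\in[0,2)$ and $\gamma>0$ be rational, with $\gamma$ not an even integer. There is a symmetric self-decomposable closed-form process with BG index $\beta$ that satisfies (B), and also (A) if $\beta>0$.
\end{theorem}

\begin{theorem}\label{thm:2}
Assume (B) with $\gamma\ge2$. If $X$ is closed-form, the expansion of $\Psi'$ at $0$ is the Puiseux series of an algebraic function.

Suppose in addition that $\Psi$ is analytic on $(0,\infty)$ and equals the sum of its expansion near $0$. Then the following are equivalent.
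\begin{enumerate}
\item[(a)] $X$ is closed-form.
\item[(b)] $f_t$ solves a linear differential equation in $x$, nontrivial for every $t>0$, whose coefficients are polynomials in $(t,x)$.
\item[(c)] $\Psi'$ is an algebraic function on $(0,\infty)$.
\end{enumerate}
\end{theorem}

\subsection{Properties}

\paragraph{A universal equation.}
We first remove the dependence of the equation on $t$.

\begin{lemma}\label{lem:W}
For every $N$ there is a nonzero polynomial $\W=\W_N$ in $f,f',\dots,f^{(r)}$, with constant coefficients, such that $\W[f]=0$ for every $f\in C^r(\R)$ of complexity at most $N$. All its monomials have the same degree and the same total number of derivatives. In particular, its solutions are preserved by $f(x)\mapsto cf(ax+b)$.
\end{lemma}

\begin{proof}
Let $\W$ be the Wronskian of all monomials of degree at most $N$ in $x,f,\dots,f^{(N)}$. For a differential indeterminate $f$ these monomials are linearly independent over the constants, so $\W\ne0$. For a function of complexity at most $N$ they are dependent, so $\W[f]$ vanishes off a finite set, and everywhere by continuity.

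Replacing $f(x)$ by $cf(ax+b)$ acts on the monomials by a triangular constant matrix whose determinant is a monomial in $a^{\pm1}$ and $c$. Varying $b$ shows that $\W$ does not contain $x$. Varying $c$ and $a$ gives the two homogeneities.
\end{proof}

From now on $r$ denotes the order of $\W_N$.

\paragraph{All times or almost none.}
For the usual models, the uniformity in our definition is automatic.

\begin{proposition}\label{prop:dich}
Suppose that $\re\Psi(\xi)/\log\xi\to-\infty$ and $|\im\Psi(\xi)-b\xi|\le C(1+|\re\Psi(\xi)|)$ for some $b$ and $C$. If $X$ is not closed-form, then for all but countably many $t$ the density $f_t$ has infinite complexity.
\end{proposition}

\begin{proof}
Otherwise there is an $N$ with $\W_N[f_t]=0$ for uncountably many $t$. By Fourier inversion, $f_t$ is smooth and $t\mapsto\W_N[f_t](x+bt)$ is analytic on $(0,\infty)$ for each $x$. Hence $\W_N[f_t]=0$ for all $t$, which bounds the complexity.
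\end{proof}

\paragraph{A sufficient condition.}

\begin{proposition}\label{prop:suff}
If $\Psi$ is analytic on $(0,\infty)$ and $\Psi'$ is algebraic there, then statement (b) of Theorem~\ref{thm:2} holds and $X$ is closed-form.
\end{proposition}

\begin{proof}
On each half-line, $\C(\xi,\Psi')$ is a field of finite degree $d$ over $\C(\xi)$, closed under differentiation. The function $e^{-t\Psi}\partial^je^{t\Psi}$ is a polynomial in $t$ with coefficients in this field. Taking the two half-lines together, the functions with $0\le j\le2d$ are linearly dependent over $\C(t,\xi)$. Thus
\[
\sum_{j\le2d}q_j(t,\xi)\,\partial^je^{t\Psi}=0\qquad(\xi\ne0)
\]
for polynomials $q_j$ without common factor. For each $t$, some $q_j(t,\cdot)$ is nonzero.

As a distribution on $\R$, the left side is supported at $0$ and has order at most $2d$. Multiplication by $\xi^{2d+1}$ makes it vanish. Its Fourier transform is the equation in (b), and solutions of that equation are analytic away from the zeros of its leading coefficient.
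\end{proof}

\subsection{Linearisation}\label{sec:lin}

Call a function $B$ \emph{admissible} if, for some $\theta_0>0$ and $\varrho>1$, it is holomorphic on $\{|\arg\zeta|<\theta_0,\ \re\zeta<\varrho\}\setminus[1,\varrho)$ and has the following local forms.
\begin{itemize}
\item Near $0$, it is a finite sum of terms $\zeta^a\log^m\zeta\;h(\zeta)$, with $a>-1$ and $h$ holomorphic at $0$.
\item Near $1$, it is a holomorphic function plus an absolutely convergent series $\sum_kc_k(1-\zeta)^{a_k}$, with $-1<a_k\uparrow\infty$.
\end{itemize}
Let $\hat B(y)\in\mathcal R$ be the termwise Laplace transform of the expansion at $0$. Let $B^\pm$ be the values of $B$ above and below the cut, and set
\begin{equation}\label{eq:delta}
\Delta\hat B=-2i\,e^{-y}\sum_kc_k\sin(\pi a_k)\,\Gamma(a_k+1)\,y^{-a_k-1}.
\end{equation}
By Watson's lemma, this is the expansion of $\int_1^{1+\varepsilon}e^{-y\zeta}(B^+-B^-)\,d\zeta$ as $y\to\infty$.

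\begin{lemma}\label{lem:delta}
Let $\mathcal A\subset\mathcal R$ be the algebra generated by the series $\hat B$, the real powers of $y$, and $\log y$. It is closed under $\partial_y$. The map $\Delta$ extends to a derivation from $\mathcal A$ to $e^{-y}\mathcal R$ that commutes with $\partial_y$ and vanishes on the powers of $y$ and on $\log y$.
\end{lemma}

The proof is in Appendix~\ref{app}. We use the lemma as follows. Suppose that a series $F$ satisfies a nontrivial polynomial equation $P(F,F',\dots,F^{(r)})=0$, with coefficients in $\C$ or in $\C[y]$. Choose $P$ of least degree in its arguments $Y_0,\dots,Y_r$. Then the operator
\begin{equation}\label{eq:L}
L=\sum_{j\le r}A_j\,\partial^j,\qquad A_j=\frac{\partial P}{\partial Y_j}\big(F,\dots,F^{(r)}\big),
\end{equation}
is nonzero. Moreover, $L(DF)=0$ for every derivation $D$ that commutes with $\partial$ and vanishes on the coefficients of $P$.

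\section{Jump activity and tail exponents below two}\label{sec:stable}

\subsection{Stable densities}

\begin{proposition}\label{prop:stable}
Let $E_N$ be the set of $\alpha\in(0,2)$ for which some $\alpha$-stable density $p$ satisfies $\W_N[p]=0$. Then $E_N$ is a finite set of rational numbers.
\end{proposition}

\begin{proof}
We may suppose that $\alpha\ne1$. After an affine change of variable, $p$ is a standard strictly stable density giving mass $\rho>0$ to $(0,\infty)$. Put $a=\min(\alpha,1/\alpha)$, $\mu=(1-a)/a$, and
\[
G(z)=\sum_{k\ge0}\frac{\Gamma(ka+1)}{k!}z^k=\int_0^\infty e^{-w+zw^a}\,dw .
\]
The classical series \cite[Section XVII.6]{Fel} say that $xp(x)=\pi^{-1}\im G(\omega z)$ for $x>0$. Here $(z,\omega)=(x^{-\alpha},-e^{-i\pi\alpha\rho})$ if $\alpha<1$, and $(z,\omega)=(x,-e^{-i\pi\rho})$ if $\alpha>1$. In both cases $\omega$ is not real.

\emph{Step 1: reduction to one divergent series.}
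Let $\theta=x\partial_x$. By the homogeneities of $\W$, the equation $\W[p]=0$ is a nontrivial homogeneous polynomial equation in the functions $\theta^j(xp)$, with constant coefficients not depending on $\alpha$. We have $\theta=-az\partial_z$ if $\alpha<1$ and $\theta=z\partial_z$ if $\alpha>1$. Since $G$ is entire, the equation holds for all complex $z$. After a rotation, it holds for $G(z)-G(\omega'z)$, where $|\omega'|=1$ and $\omega'\ne1$.

For $z>0$ put $y=\mu(az)^{1/(1-a)}$ and $\zeta(U)=1-(U^a-aU)/(1-a)$. The substitution $w=yU/\mu$ gives
\[
G(z)=\frac y\mu\,e^y\int_0^\infty e^{-y\zeta(U)}\,dU
=\frac{y^2}\mu\,e^y\int_0^\infty e^{-y\zeta}\big(U_+(\zeta)-U_-(\zeta)\big)\,d\zeta .
\]
Here $U_+>1>U_-$ are the two solutions of $\zeta(U)=\zeta$, and $U_-=0$ for $\zeta\ge1$.

Let $B$ be the analytic continuation of $U_+-U_-$ from $(0,1)$. As $\zeta(1)=\zeta'(1)=0$ and $\zeta''(1)=a$, near $0$ it is $\zeta^{1/2}$ times a holomorphic function. The branch $U_+$ is analytic on $(0,\infty)$. With $\eta=(1-a)(1-\zeta)$, Lagrange inversion of $U^a=\eta+aU$ gives, near $\zeta=1$, the convergent series
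\begin{equation}\label{eq:fuss}
U_-=\frac\eta a\sum_{k\ge1}\frac1{k\mu+1}\binom{k/a}{k}\big(a\eta^\mu\big)^k .
\end{equation}
All its coefficients are positive, and $B$ is admissible.

Let $z\to+\infty$. The bound $|G^{(j)}(\omega'z)|\le G^{(j)}(z\re\omega')$ shows that $G(\omega'z)$ and its derivatives are exponentially smaller than $e^y$. Hence the formal series $y^2e^y\hat B(y)$ satisfies the homogeneous equation. Dividing by a power of $e^y$ gives a nontrivial polynomial equation for $\hat B$ with coefficients in $\C[y]$.

\emph{Step 2: the index is rational.}
Form the operator $L$ of \eqref{eq:L} for $F=\hat B$. Its coefficients are Laurent series in $y^{-1/2}$. Suppose that $\mu$ is irrational. By \eqref{eq:delta} and \eqref{eq:fuss},
\[
\Delta\hat B=e^{-y}\sum_{k\ge1}c_k'\,y^{-2-k\mu},\qquad c_k'\ne0\text{ for all }k .
\]
The numbers $k\mu$ are distinct modulo $\frac12\Z$. The equation $L\Delta\hat B=0$ therefore splits into $L(e^{-y}y^{-2-k\mu})=0$ for every $k$. Any finite set of these solutions has nonzero Wronskian, which is impossible for a nonzero operator of order at most $r$.

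\emph{Step 3: finiteness.}
The Taylor coefficients of $\zeta(U)$ at $U=1$ are polynomials in $a$. So $\hat B$ is a nonzero constant times $y^{-3/2}(1+\sum_nb_n(a)y^{-n})$, with $b_n\in\mathbb Q[a,1/a]$. In each of the ranges $\alpha<1$ and $\alpha>1$, the formal equation of Step 1 amounts to the vanishing of a sequence of rational functions of $a$. By Step 2 they are not all identically zero. Hence they have finitely many common zeros.
\end{proof}

\subsection{Small and large times}

We prove Theorem~\ref{thm:1}(i), and Theorem~\ref{thm:1}(ii) for $\gamma<2$.

Under (A) there are $a_t>0$ and $b_t$ such that $(X_t-b_t)/a_t$ converges in law to a $\beta$-stable variable as $t\to0$. Indeed, the rescaled L\'evy measures converge, and Karamata's theorem controls their truncated second moments. The function $-\re\Psi$ is regularly varying at infinity with index $\beta$ \cite{Pit}. Potter's bounds \cite[Theorem 1.5.6]{BGT} give
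\[
\big|e^{t\Psi(\xi/a_t)}\big|\le e^{-c|\xi|^{\beta/2}}\qquad\text{for }|\xi|\ge1\text{ and small }t .
\]
By Fourier inversion, $a_tf_t(b_t+a_tx)$ converges uniformly, with all its derivatives, to the stable density $p$. Lemma~\ref{lem:W} gives $\W_N[p]=0$, so $\beta\in E_N$.

Under (B) with $\gamma<2$, the same convergence in law holds as $t\to\infty$, with index $\gamma$. Now $-\re\Psi$ is regularly varying at $0$, and Potter's bounds give the corresponding estimate for $1\le|\xi|\le\varepsilon a_t$. The remaining frequencies contribute at most
\[
a_t^{j+1}\int_{|\xi|>\varepsilon}|\xi|^je^{t\re\Psi(\xi)}\,d\xi
\]
to the $j$th derivative. On this range $\re\Psi(\xi)\le-c'\log(2+|\xi|)$, by (B) and because $X_t$ has a density. The integral therefore decays exponentially in $t$, while $a_t$ grows polynomially. The first $r$ derivatives converge, and $\gamma\in E_N$. \qed

\paragraph{Gamma factors.}
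The Meixner and Kendall--Ressel densities contain gamma functions of affine forms in $(t,x)$, which our definition does not allow. Such factors do not help to tune the activity.

Assume (A), and suppose that $f_t(x)=g_t(x)h(t,x)$ near $(0,0)$, where $g_t$ has bounded complexity and $h$ is a nonzero meromorphic germ. By Weierstrass preparation, $h$ is the product of a power of $t$, a holomorphic unit, and a rational function of $x$ of bounded degree. The first and last factors can be absorbed into $g_t$. Since $a_t,b_t\to0$, the unit becomes a nonzero constant in the limit above. Hence $\beta$ is again rational.

\section{Tail exponents of two or more}\label{sec:tail}

When $\gamma\ge2$ the large-time limit is Gaussian and gives no information, so we work with the whole expansion around it. In this section $X$ satisfies (B) with $\gamma\ge2$ and has complexity at most $N$. After a reflection and the addition of a drift, $c_+>0$ and $\E X_1=0$. If $\gamma>2$, we also rescale so that $\E X_1^2=1$.

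\subsection{Expansion of the tail}

Put $s=i\xi$, with $\log s=\log\xi+i\pi/2$. Let $\kappa(s)$ be the expansion of $\Psi(\xi)$ at $0$, written as a power-log series in $s$. For large $t$,
\[
f_t^{(j)}(x)=\frac1\pi\im\int_0^{i\infty}(-s)^je^{-sx+t\Psi}\,ds .
\]
Fix $K$. For $t$ large enough, the first $K$ derivatives of $\xi^je^{t\Psi}$ are integrable at infinity. Subtract a combination of the functions $\xi^a\log^m\xi\;e^{-\xi}$ that matches the expansion at $0$ to order $K$, and integrate the remainder by parts $K$ times. This shows that $f_t^{(j)}(x)$ agrees, up to $O(x^{-K})$, with the $j$th derivative of
\begin{equation}\label{eq:tail}
\frac1{2\pi i}F_t(x),\qquad F_t=\Lap\big[e^{t\kappa}-e^{t\bar\kappa}\big].
\end{equation}
Each coefficient of $\W[F_t]$ is a polynomial in $t$, and by Lemma~\ref{lem:W} it vanishes for all large $t$. Hence
\begin{equation}\label{eq:formal}
\W[F_t]=0\qquad\text{identically in }t .
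\end{equation}

\paragraph{The first terms of $\kappa$.}
Comparing \eqref{eq:tail} with $\Pr(X_t>x)\sim c_+tx^{-\gamma}$ gives
\begin{equation}\label{eq:imk}
\kappa-\bar\kappa=\frac{2\pi i\,c_+}{\Gamma(\gamma)}\,s^\gamma+\cdots,
\end{equation}
where the dots denote terms of larger exponent. The series attached to $-X$ is $\iota^{-1}\bar\kappa$, and its conjugate is $\iota\kappa$. Write \eqref{eq:imk} for $-X$, apply $\iota$, and add the result to \eqref{eq:imk}:
\begin{equation}\label{eq:mono}
\kappa-\iota^2\kappa=\frac{2\pi i}{\Gamma(\gamma)}\big(c_++e^{i\pi\gamma}c_-\big)s^\gamma+\cdots .
\end{equation}
So the terms of $\kappa$ with exponent below $\gamma$ form a real polynomial. By our normalisation it has no linear term, and it begins with $s^2/2$ if $\gamma>2$. The term of exponent $\gamma$ is nonzero, by \eqref{eq:imk}. If $\gamma$ is an even integer, \eqref{eq:imk} and \eqref{eq:mono} show that this term is
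\begin{equation}\label{eq:even}
s^\gamma(c_0+c_1\log s),\qquad c_1\in\R\setminus\{0\},\quad\im c_0\ne0 .
\end{equation}

\subsection{Reduction to a perturbed Gaussian}

Let $\delta$ be a formal parameter. We claim that $\W[F]=0$, with derivatives taken in $u$, for a series
\begin{equation}\label{eq:F}
F=\Lap\big[e^{s^2/2}\big(e^R-e^{\bar R}\big)\big](u),\qquad
R=\sum_{b>0}\delta^b\,s^{2+\epsilon b}\,p_b(\log s).
\end{equation}
Here $\epsilon\in\{0,1\}$, the $p_b$ are polynomials, finitely many $b$ lie below any bound, and $R\ne\bar R$.

\paragraph{The case $\gamma>2$.}
Write $\kappa=s^2/2+\sum_{b>0}s^{2+b}p_b(\log s)$ and take $\epsilon=1$. In $F_t$, replace each monomial $t^nx^{-a-1}\log^mx$ by $\delta^{a-2n}u^{-a-1}\log^mu$. The result is \eqref{eq:F}. By the homogeneities of $\W$, this substitution preserves \eqref{eq:formal}.

\paragraph{The case $\gamma=2$.}
Let $\kappa_0=s^2(c_0+c_1\log s)$ be the term \eqref{eq:even}. Make the same substitution and keep the part of order zero in $\delta$. This shows that $\Lap[e^{t\kappa_0}-e^{t\bar\kappa_0}]$ satisfies $\W=0$ identically in $t$.

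Replacing $\log x$ by $\log x-\lambda$ commutes with differentiation, and corresponds to replacing $\log s$ by $\log s+\lambda$. Hence
\[
\Lap\big[e^{tc_1\lambda s^2}\big(e^{t\kappa_0}-e^{t\bar\kappa_0}\big)\big]
\]
is also a solution, for all $t$ and $\lambda$. Its coefficients are polynomials in $t\lambda$ and $t$, so we may set $tc_1\lambda=1/2$ and $t=\delta$. This gives \eqref{eq:F} with $\epsilon=0$ and $R=\delta\kappa_0$.

\subsection{Rigidity of the perturbation}

\begin{proposition}\label{prop:key}
If the series \eqref{eq:F} satisfies $\W[F]=0$, then $\iota^{2q}R=R$ for some integer $1\le q\le r$. If $\epsilon=1$, the series $s+\partial_sR|_{\delta=1}$ is algebraic over $\C(s)$.
\end{proposition}

\begin{proof}
\emph{Step 1: solutions of the linearised equation.}
Let $Q$ be a finite sum of terms $s^a\log^ms$ with $a\ge0$. Let $Z$ be a standard normal variable, and define
\[
\mathcal SQ=e^{-u^2/2}\,\E\,Q(u+iZ)=e^{-u^2/2}\sum_{n\ge0}\frac{(-1/2)^n}{n!}\,Q^{(2n)}(u),
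\]
where the expectation is taken termwise in the Taylor series.

The series $\Lap[e^{s^2/2}Q]$ is the asymptotic expansion of $\int_0^ue^{-us+s^2/2}Q(s)\,ds$. Put $y=u^2/2$, $s=uz$ and $\zeta=2z-z^2$, so that the exponent equals $-y\zeta$. For $Q=s^a\log^ms$, the series becomes
\[
\sum_{j\le m}\binom mju^{a+1}(\log u)^{m-j}\,\hat B_j,\qquad
B_j=\frac{z^a\log^jz}{2\sqrt{1-\zeta}},\quad z=1-\sqrt{1-\zeta}.
\]
The $B_j$ are admissible. The two sides of the cut correspond to $z=1\pm i\sqrt{\zeta-1}$. So $\Delta$ produces the same integral along a vertical segment through $z=1$. Writing $z=1+iZ/u$ on that segment gives
\[
\Delta\,\Lap[e^{s^2/2}Q]=i\sqrt{2\pi}\;\mathcal SQ .
\]

The algebra generated by the series $\Lap[e^{s^2/2}Q]$ is stable under $\partial_u$. It is also stable under $\iota$, acting in the variable $u$. Extend $\iota$ to $e^{-u^2/2}\mathcal R$ by fixing the exponential. For every $k\in\Z$, the map $\iota^k\Delta\iota^{-k}$ is a derivation on this algebra that commutes with $\partial_u$. Since $\iota\Lap=-\Lap\iota^{-1}$, it sends
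\[
\Lap[e^{s^2/2}Q]\quad\text{to}\quad(-1)^ki\sqrt{2\pi}\;\mathcal S(\iota^{2k}Q).
\]
Apply these derivations to each coefficient of a power of $\delta$. By Section~\ref{sec:lin}, the single nonzero operator $L$ of \eqref{eq:L}, formed with constant coefficients in $P$, satisfies
\begin{equation}\label{eq:pair}
L\,\mathcal S\big(e^{\iota^{2k}R}\big)=L\,\mathcal S\big(e^{\iota^{2k}\bar R}\big)\qquad\text{for all }k\in\Z .
\end{equation}

\emph{Step 2: a change of variables.}
Put $v=\delta u^\epsilon$ and $\Lambda=\log u$. Let $\mathcal O$ be the integral domain of series $\sum_bv^b\pi_b(\Lambda)$. Here the $\pi_b$ are polynomials, and $b$ runs over the additive monoid generated by the exponents in $R$. Let $\mathcal O_+$ be the ideal of series with no term of exponent $0$.

Let $\mathcal B$ be the domain of series $\sum_cu^c\,o_c$, with $o_c\in\mathcal O$ and $c$ decreasing to $-\infty$. The largest exponent $c$ is the \emph{degree}. The ring $\mathcal B$ embeds in the ring of series in $\delta$ with coefficients in $\mathcal R$. Differentiation at fixed $\delta$ lowers the degree by at least one, because
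\[
\partial_u(u^co)=u^{c-1}\big(c+\epsilon v\partial_v+\partial_\Lambda\big)o .
\]

For either value of $\epsilon$, the monomials of $F$ have the form $v^b\Lambda^mu^{-2b-2n-1}$, with $n$ a nonnegative integer. So $F$ belongs to $\mathcal B$, and each of its coefficients $o_c$ is a \emph{finite} sum. The same is true of the coefficients $A_j$ of $L$.

Let $d=\max(j+\deg A_j)$, over the nonzero $A_j$, and let $a_j$ be the coefficient of $u^{d-j}$ in $A_j$. Then
\[
\Pi(z)=\sum_{j\le r}a_j(-z)^j
\]
is a nonzero polynomial whose coefficients are finite sums of monomials $v^b\Lambda^m$.

\emph{Step 3: the saddle point.}
Let $T$ be any of the series $\iota^{2k}R$ and $\iota^{2k}\bar R$. It has the form in \eqref{eq:F}. Thus $T(uz)=u^2g(z)$, where $g$ is a power series in $z-1$ with coefficients in $\mathcal O_+$. By iteration, the equation $z+g'(z)=1$ has a unique solution $z_T\in1+\mathcal O_+$.

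Distinct series $T$ give distinct $z_T$. Indeed, if $T_1-T_2$ begins with $\delta^bs^{2+\epsilon b}p(\log s)$, then $z_{T_1}-z_{T_2}$ begins with $-v^b\big((2+\epsilon b)p+p'\big)(\Lambda)$, which is nonzero.

For a polynomial $\phi$, the identity $\E\phi(Z)=\E[\phi(Z+h)e^{-hZ-h^2/2}]$ holds as a power series in $h$. We apply it termwise to $e^{T(u+iZ)}$, with $h=iu(1-z_T)$. This is legitimate because $h$ has positive order in $\delta$. The terms linear in $Z$ cancel, and we obtain
\[
\mathcal S(e^T)=e^{\Phi_T}H_T,\qquad\Phi_T=u^2\Big(-z_T+\tfrac12z_T^2+g(z_T)\Big),
\]
where
\[
H_T=\E\exp\Big(\sum_{n\ge2}\frac{g^{(n)}(z_T)}{n!}\,(iZ)^nu^{2-n}\Big).
\]
The series $H_T$ lies in $\mathcal B$. It has degree $0$ and leading coefficient in $1+\mathcal O_+$.

The quantity $\Phi_T$ is the value of $-us+s^2/2+T(s)$ at its critical point $s=uz_T$. Therefore $\partial_u\Phi_T=-uz_T$, and
\[
L\,\mathcal S(e^T)=e^{\Phi_T}\ell_T,\qquad\ell_T=\sum_jA_j(\partial_u-uz_T)^jH_T\in\mathcal B .
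\]
The coefficient of $u^d$ in $\ell_T$ is $\Pi(z_T)$ times the leading coefficient of $H_T$.

\emph{Step 4: separation.}
Use the indices $1$ and $2$ for $T=\iota^{2k}R$ and $T=\iota^{2k}\bar R$. Equation~\eqref{eq:pair} reads $e^{\Phi_1}\ell_1=e^{\Phi_2}\ell_2$. Differentiating and eliminating the exponentials gives
\[
u(z_1-z_2)\,\ell_1\ell_2=\ell_2\,\partial_u\ell_1-\ell_1\,\partial_u\ell_2 .
\]
We have $z_1\ne z_2$, because $R\ne\bar R$. If $\ell_1\ell_2\ne0$, the left side has degree $\deg(\ell_1\ell_2)+1$, while the right side has degree at most $\deg(\ell_1\ell_2)-1$. So $\ell_1\ell_2=0$, and then both vanish. We conclude that
\[
\Pi\big(z_{\iota^{2k}R}\big)=0\qquad\text{for all }k\in\Z .
\]
The polynomial $\Pi$ has at most $r$ roots in $\mathcal O$. Hence the series $\iota^{2k}R$ take at most $r$ values, and $\iota^{2q}R=R$ for some $1\le q\le r$.

\emph{Step 5: algebraicity.}
Let $\epsilon=1$. The identity $\iota^{2q}R=R$ says that $e^{2\pi iqb}p_b(\Lambda+2\pi iq)=p_b(\Lambda)$ for all $b$. So each nonzero $p_b$ is constant, and its exponent satisfies $qb\in\Z$. Consequently $F$ contains no logarithms, and the coefficients of $\Pi$ are polynomials in $v^{1/q}$. Thus $vz_R$ is algebraic over $\C(v)$.

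The equation $z_R+g'(z_R)=1$ says that $vz_R$ is the compositional inverse of $s+\partial_sR|_{\delta=1}$. The latter series is therefore algebraic too.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:1}(ii) and Theorem~\ref{thm:2}}

If $\gamma=2$, then $\iota^{2q}R-R=2\pi iq\,c_1\delta s^2\ne0$ for every $q\ge1$. This contradicts Proposition~\ref{prop:key}, so no closed-form process has $\gamma=2$.

If $\gamma>2$, the proposition shows that $\kappa$ has no logarithms and that its exponents lie in $q^{-1}\Z$ for some $q\le r$. Since $\gamma$ is one of these exponents, $r!\,\gamma$ is an integer. By \eqref{eq:even}, $\gamma$ is not an even integer. Together with Section~\ref{sec:stable}, this proves Theorem~\ref{thm:1}(i) and (ii), with $M$ equal to $r!$ times a common denominator of $E_N$.

The proposition also shows that $\kappa'$ is algebraic, which is the first assertion of Theorem~\ref{thm:2}. Under the additional hypothesis, $\Psi'$ is then algebraic near $0$, and on $(0,\infty)$ by analyticity. So (a) implies (c). Proposition~\ref{prop:suff} shows that (c) implies (b), and (b) implies (a) by definition. \qed

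\section{Models}\label{sec:models}

\subsection{A closed-form process for every permitted pair}

We prove the converse in Theorem~\ref{thm:1}. Put $\sigma=\beta/2$, $\tau=\gamma/2$ and $n=\lceil\tau\rceil$, and note that $\tau$ is not an integer. Let $S$ be the driftless subordinator whose L\'evy density $\rho$ is given by
\[
w\rho(w)=\frac{w^{-\sigma}e^{-w}}{\Gamma(1-\sigma)}+\int_0^1e^{-uw}u^{\tau-1}(1-u)^{n-\tau}\,du .
\]
Let $X$ be an independent Brownian motion evaluated at $S$. Then $X_t$ has a density, as $S_t>0$. It is self-decomposable because $w\rho(w)$ decreases \cite{Sato}.

At infinity, $\rho(w)\sim\Gamma(\tau)w^{-1-\tau}$. At zero, $\rho(w)$ is asymptotic to a multiple of $w^{-1-\sigma}$. Brownian subordination doubles both indices \cite[Appendix C]{ALC}. So $X$ has tail exponent $\gamma$ and BG index $\beta$, and it satisfies (A) if $\beta>0$.

The Laplace exponent $\psi$ of $S$ satisfies
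\begin{align*}
\psi'(\vartheta)&=(1+\vartheta)^{\sigma-1}+\int_0^1\frac{u^{\tau-1}(1-u)^{n-\tau}}{u+\vartheta}\,du\\
&=(1+\vartheta)^{\sigma-1}+\frac\pi{\sin\pi\tau}\Big(\vartheta^{\tau-1}(1+\vartheta)^{n-\tau}-p(\vartheta)\Big),
\end{align*}
where $p$ is the polynomial part of $\vartheta^{\tau-1}(1+\vartheta)^{n-\tau}$ at infinity. The second equality is Cauchy's formula for a function holomorphic off $[-1,0]$.

Thus $\Psi(\xi)=-\psi(\xi^2/2)$ is analytic on $(0,\infty)$ and has an algebraic derivative, which gives (T). Also $\psi(\vartheta)\ge\log(1+\vartheta)$, so (B) holds. By Proposition~\ref{prop:suff}, $X$ is closed-form. \qed

\subsection{The Student and NGGP processes}

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(i)] The Student process with $\gamma\ge2$ degrees of freedom is closed-form if and only if $\gamma$ is an odd integer.
\item[(ii)] The NGGP process with $\sigma\in[0,1)$ and $\tau\ge1$ is closed-form if and only if $\sigma$ is rational and positive and $\tau-\sigma$ is an integer.
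\end{enumerate}
\end{corollary}

\begin{proof}
(i) Up to scale, $e^{\Psi(\xi)}$ is a multiple of $\xi^{\gamma/2}K_{\gamma/2}(\xi)$. The convergent series for $K_{\gamma/2}$ at $0$ and its asymptotic series at infinity verify all hypotheses of Theorem~\ref{thm:2}. If $\gamma$ is odd, $e^{\Psi}$ is a polynomial times $e^{-\xi}$, so $\Psi'$ is rational. Conversely, if $\Psi'$ is algebraic, Bessel's equation of order $\gamma/2$ has a solution that is the exponential of the integral of an algebraic function. By Liouville's theorem, this happens only when the order is half an odd integer \cite{Ritt}.

(ii) The L\'evy density of the subordinator in \cite{ALC} is proportional to $w^{-1-\sigma}\int_0^cu^{\tau-\sigma-1}e^{-uw}\,du$. Hence $\Psi(\xi)=-\psi(\xi^2/2)$, where $\psi'$ is proportional to
\[
J(\vartheta)=\int_0^c(\vartheta+u)^{\sigma-1}u^{\tau-\sigma-1}\,du
=\vartheta^{\tau-1}\int_0^{c/\vartheta}z^{\tau-\sigma-1}(1+z)^{\sigma-1}\,dz .
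\]
The first form shows that $J$ is analytic, has bounded derivatives at infinity, and is at least a multiple of $1/(\vartheta+c)$. Expanding the second integrand at $z=\infty$ gives a convergent power-log series at $\vartheta=0$. So Theorem~\ref{thm:2} applies.

Suppose that the process is closed-form. By Theorem~\ref{thm:1}, $\sigma$ and $\tau$ are rational and $\tau$ is not an integer. By Theorem~\ref{thm:2}, $J$ is algebraic. This excludes $\sigma=0$, for which $J$ has a logarithmic singularity at $-c$. Chebyshev's theorem states that, for rational $k$ and $l$, the integral of $z^k(1+z)^l$ is elementary only if one of $k$, $l$ and $k+l$ is an integer \cite{Ritt}. The only possibility left is that $\tau-\sigma$ is an integer.

Conversely, if $\tau-\sigma$ is an integer and $\sigma\in(0,1)$ is rational, the last integral is a linear combination of $1$ and rational powers of $1+c/\vartheta$. So $J$ is algebraic.
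\end{proof}

\subsection{Comparison of models and discussion}

Table~\ref{tab} collects the consequences. Its first three rows follow from Theorem~\ref{thm:1}(i) and Proposition~\ref{prop:suff}.

\begin{table}[h]
\centering
\small
\begin{tabular}{@{}llll@{}}
\toprule
Model & BG index & Tail exponent & Closed-form if and only if\\
\midrule
Symmetric $\alpha$-stable & $\alpha$ & $\alpha$ & $\alpha\in\mathbb Q$\\
Normal tempered stable, $0<\sigma<1$ & $2\sigma$ & light tails & $\sigma\in\mathbb Q$\\
CGMY, $0<Y<2$, $Y\ne1$ & $Y$ & light tails & $Y\in\mathbb Q$\\
Student, $\gamma\ge2$ & $1$ & $\gamma$ & $\gamma$ is an odd integer\\
NGGP, $\sigma\ge0$, $\tau\ge1$ & $2\sigma$ & $2\tau$ & $\sigma\in\mathbb Q\cap(0,1)$, $\tau-\sigma\in\Z$\\
\bottomrule
\end{tabular}
\caption{Members of some standard families with closed-form densities at all times.}\label{tab}
\end{table}

\paragraph{Consequences for inference.}
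Any prior under which $\beta$ or $\gamma$ has a continuous distribution gives probability zero to the closed-form processes that satisfy our assumptions. This remains true if a different formula is allowed for each parameter value. The missing density in \cite{ALC} is thus a necessary cost of flexibility, and some numerical device, such as simulation or Fourier inversion, cannot be avoided.

Nor does it help to change the formula with the sampling interval. By Proposition~\ref{prop:dich}, a Student process with four degrees of freedom has a density of finite complexity at only countably many times, although $t=1$ is one of them.

\paragraph{What is not covered.}
For $\gamma\ge2$ we use the full expansion (T), and we do not know whether regular variation alone suffices. For $\gamma<2$ we prove rationality, but not the criterion of Theorem~\ref{thm:2}. Formulas containing gamma functions of $x$ are excluded only as a means of tuning the activity, in the sense of Section~\ref{sec:stable}. Arbitrary infinite series and definite integrals are not counted as closed forms, since Fourier inversion would make every model qualify.

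\appendix
\section{Proof of Lemma~\ref{lem:delta}}\label{app}

If $B$ is admissible, so is $-\zeta B$, and its transform is $\partial_y\hat B$. So $\mathcal A$ is closed under $\partial_y$. Formula~\eqref{eq:delta} shows that $\Delta$ commutes with $\partial_y$ on the generators. It remains to prove that $\Delta$ respects relations:
\begin{equation}\label{eq:rel}
P(\hat B_1,\dots,\hat B_n)=0\quad\Longrightarrow\quad\sum_j\partial_jP(\hat B_1,\dots,\hat B_n)\,\Delta\hat B_j=0,
\end{equation}
where the coefficients of $P$ are finite sums of terms $y^a\log^my$.

Multiply $P$ by a large negative power of $y$. Each coefficient is then the transform of a finite sum of terms $\zeta^a\log^m\zeta$ with $a>-1$. Such a sum is admissible and has no jump. Adding these sums to the list of the $B_j$, we may assume that $P$ has constant coefficients and no constant term.

Choose $\theta>0$ and $\varrho'\in(1,2)$, with $\theta$ and $\varrho'-1$ small. Let $\Gamma_\pm$ be the segment from $0$ to the line $\re\zeta=\varrho'$ in the direction $\pm\theta$, and put
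\[
I_j^\pm(y)=\int_{\Gamma_\pm}e^{-y\zeta}B_j(\zeta)\,d\zeta .
\]
Both functions have the asymptotic expansion $\hat B_j$. Deforming the segments onto the real axis gives
\[
I_j^+-I_j^-=\int_1^{\varrho'}e^{-y\zeta}(B_j^+-B_j^-)\,d\zeta+O(e^{-\varrho'y}).
\]
This difference is $O(e^{-y})$ and has the expansion $\Delta\hat B_j$.

By Fubini's theorem, a product of the $I_j^\pm$ is, up to $O(e^{-\varrho'y})$, the integral over $\Gamma_\pm$ of $e^{-y\zeta}$ times the corresponding convolution product. Here
\[
(B*B')(\zeta)=\zeta\int_0^1B(\lambda\zeta)\,B'\big((1-\lambda)\zeta\big)\,d\lambda .
\]
Hence
\[
P(I^\pm)=\int_{\Gamma_\pm}e^{-y\zeta}C(\zeta)\,d\zeta+O(e^{-\varrho'y}),
\]
where $C$ is a linear combination of convolution products.

The convolution formula shows that $C$ is holomorphic on the same slit sector as the $B_j$, and that near $0$ it is again a finite sum of terms $\zeta^a\log^m\zeta\;h(\zeta)$. The termwise Laplace transform of its convergent expansion at $0$ is $P(\hat B_1,\dots,\hat B_n)=0$. So $C$ vanishes near $0$, and therefore identically.

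Thus $P(I^\pm)=O(e^{-\varrho'y})$. Taylor's formula gives
\[
\sum_j\partial_jP(I^-)\,\big(I_j^+-I_j^-\big)=P(I^+)-P(I^-)+O(e^{-2y})=O(e^{-\varrho'y}).
\]
Multiplying by $e^y$ and taking asymptotic expansions proves \eqref{eq:rel}. \qed

\end{document}
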